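\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lte}{L_{2\mathrm{e}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Nyq}{Nyquist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Finite-Horizon Proof of the Scaled Relative Graph Criterion for Lur'e Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
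Scaled Relative Graphs (SRGs) turn feedback stability into the separation of two planar sets. Under a chord condition and a star-shape condition, Krebbekx, T\'oth and Das used such a separation to bound the (incremental) $L_2$-gain of a Lur'e system whose plant may be unstable. Their proof rests on the SRG calculus and a homotopy theorem. We give a direct proof, for proper rational plants and causal nonlinearities. The gain bound comes from comparing two vertical chords on a finite time horizon. For nonlinearities of finite incremental gain, a single contraction then provides the solutions. A short continuation argument remains in one degenerate case only, where the plant is a constant and the SRG of the nonlinearity lacks the chord property.
\end{abstract}

\section{Introduction}

The stability of a Linear Time Invariant (LTI) feedback loop can be read from its Nyquist diagram, and the circle criterion carries this test over to Lur'e systems with a sector bounded nonlinearity~\cite{DV}. The Scaled Relative Graph (SRG) of Ryu et al.~\cite{RHY}, brought into system analysis by Chaffey et al.~\cite{CFS}, lets more general sets take the place of the critical disk. Krebbekx, T\'oth and Das~\cite{KTD} admitted unstable plants by adding the encirclement count to the SRG. Their main theorem, restated as Theorem~\ref{thm:ktd} below, converts a distance $r$ between two sets into well-posedness and the gain bound $1/r$.

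The proof in~\cite{KTD} shifts the loop to make the plant stable and then invokes the homotopy theorem of~\cite{CFS,CKFS}. There, the SRG interconnection rules bound the gain along a path of loops, and stability is carried along the path by repeated use of the small gain theorem, in the manner of~\cite{MR}. The extended version~\cite{KTD2} keeps this route, and~\cite{CKS2} uses a homotopy in the gap. A second route is offered by the hard SRG of Chen et al.~\cite{CKS}, which is built from truncated signals and which, for LTI plants, equals the extended SRG of~\cite{KTD}, see~\cite{KBTD}. However, the separation theorem of~\cite{CKS} assumes well-posedness, and it needs the hard SRG of the nonlinearity, whereas Theorem~\ref{thm:ktd} supplies the ordinary one.

In this paper we show that the chord property, which~\cite{KTD} assumes in order to add SRGs, can do the work of the homotopy. Stop a trajectory at any time. If the input of the nonlinearity is switched off, its point in the complex plane moves vertically away from the real axis. If the plant is continued under the constant feedback that best fits its past, its point moves vertically towards the real axis. These two facts give the bound $1/r$ in one line, in the incremental and non-incremental settings alike. We use no result from SRG theory, hard or soft. The tools are the argument principle, Plancherel's theorem and the contraction principle. The hypotheses of~\cite{KTD} also allow a constant plant together with a nonlinearity that lacks the chord property. For this case alone we keep a few lines of continuation.

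Several ingredients have precedents. Truncating the input of a causal operator is the classical way to carry gain and passivity over to finite horizons~\cite{DV}, and the corresponding statement for scaled graphs inside a disk around the origin is~\cite[Thm.~1]{BKAD}. Stable continuations of a finite trajectory appear in Yakubovich's approach to absolute stability, see~\cite{Yak}. The convex description of an LTI system is from~\cite{CFS,Pates}, and the weighted norm is Bielecki's~\cite{Bie}. What we add is the choice of a separate least-squares feedback for each trajectory and horizon, and the resulting comparison of chords.

Sections~\ref{sec:prelim} and~\ref{sec:lure} fix the setting and state the criterion. Section~\ref{sec:chords} establishes the two facts about chords, from which Section~\ref{sec:proof} derives the criterion. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

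\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}

We write $D_\rho(c)$ for the closed disk with center $c$ and radius $\rho$, and $\C_{\mathrm{Re}>0}$ for the open right half-plane. Closures and distances are taken in $\C$, ignoring the point $\infty$. The \emph{chord} of $z\in\C$ is the segment $[z,\bar z]$. A set has the \emph{chord property} if it contains the chord of each of its finite points. A set $\Phi$ is \emph{star-shaped} about $\kappa$ if $\kappa+\tau(\Phi-\kappa)\subset\Phi$ for all $\tau\in[0,1]$.

A set symmetric about $\R$ is \emph{h-convex} if, with any two of its points in the closed upper half-plane, it contains the arc joining them there on a circle centered on $\R$. Vertical lines count as such circles. The inversion $z\mapsto1/\bar z$ preserves these arcs, and it acts on symmetric sets as $z\mapsto1/z$ does. The map
\begin{equation}\label{eq:lift}
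\Lambda(z):=(\re z,\,|z|^2)
\end{equation}
is a homeomorphism of the closed upper half-plane onto $\{(p,q)\mid q\ge p^2\}$. It turns the arcs into line segments, because a circle with real center $c$ has an equation $|z|^2-2c\re z=\text{const}$. Hence $\Lambda$ maps h-convex sets to convex sets.

\subsection{Signals, Systems and Stability}

Let $L_2$ be the space of real square integrable signals on $[0,\infty)$. The truncation $P_t$ sets a signal to zero after time $t$, and $\Lte$ consists of the signals whose truncations all lie in $L_2$. An operator $R$ is \emph{causal} if $P_tR=P_tRP_t$ for all $t$, and \emph{stable} if it maps $L_2$ into $L_2$. Its incremental gain $\Gamma(R)$ is its Lipschitz constant on $L_2$. For causal and stable $R$,
\begin{equation}\label{eq:trunc}
\norm{P_t(Ry_1-Ry_2)}\le\Gamma(R)\norm{P_t(y_1-y_2)}
\end{equation}
holds on $\Lte$. The gain $\gamma(R)$ of an operator or relation is the least constant with $\norm y\le\gamma(R)\norm u$ for all its input-output pairs $(u,y)\in L_2\times L_2$, cf.~\cite[Sec.~2.2]{KTD2}.

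\subsection{Scaled Relative Graphs}

For $y,e\in L_2$ with $y\neq0$, put
\begin{equation}\label{eq:z}
z(y,e):=a+j\,\frac{\norm{e-ay}}{\norm y},\qquad a:=\frac{\inner ye}{\norm y^2}.
\end{equation}
This number has modulus $\norm e/\norm y$, and its argument is the angle between $y$ and $e$. For stable $R$, the set $\SRG(R)$ consists of the points $z(y_1-y_2,Ry_1-Ry_2)$ with $y_1\ne y_2$ in $L_2$, together with their conjugates. Fixing $y_2=0$ gives the scaled graph $\SG_0(R)$. Replacing $R$ by $-R$ negates both sets.

For $c\in\R$ and $f\in L_2$ we have
\begin{align}
|z(y,e)-c|&=\norm{e-cy}/\norm y,\label{eq:shift}\\
|z(y,e)-z(y,f)|&\le\norm{e-f}/\norm y.\label{eq:lip}
\end{align}
To see this, split $e$ and $f$ into components along $y$ and orthogonal to $y$, and use Pythagoras' theorem. For~\eqref{eq:lip}, also apply the triangle inequality to the orthogonal components. The same splitting underlies the sum rule of~\cite{RHY}.

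\section{Lur'e Systems and the Extended SRG}\label{sec:lure}

Throughout, the plant $G\ne0$ is a proper real rational transfer function, acting on $\Lte$ from zero initial state, and $H:=1/G$. The nonlinearity $\phi:\Lte\to\Lte$ is causal and stable. It may be dynamic or time-varying.

\subsection{The Nyquist Criterion}

\begin{definition}[\cite{KTD}]
Let $\cG_G$ be the h-convex hull of $\Nyq(G)=\{G(j\omega)\mid\omega\in\R\}$. Let $n_{\mathrm p}$ count the poles of $G$ in $\C_{\mathrm{Re}>0}$, and let $N_G(z)$ count the clockwise encirclements of $z$ by the Nyquist curve. The \emph{extended SRG} is
\[
\SRG'(G):=\cG_G\cup\{z\mid N_G(z)+n_{\mathrm p}>0\}.
\]
\end{definition}

As in~\cite{KTD}, $\SRG(G)$ stands for $\cG_G$, so that $\SRG(G)^{-1}=\cG_H$. For $z$ off the Nyquist curve, the argument principle says that $N_G(z)+n_{\mathrm p}$ is the number of solutions of $G(s)=z$ in $\C_{\mathrm{Re}>0}$. Therefore
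\begin{equation}\label{eq:A}
\cA:=\cl\big(\SRG'(G)^{-1}\big)=\cl\big(\cG_H\cup H(\C_{\mathrm{Re}>0})\big).
\end{equation}
In particular, $\cA$ contains every finite value that $H$ takes on $\re s\ge0$ or at $s=\infty$.

For real $a\ne H(\infty)$, the function $1-aG$ has a proper inverse, so on $\Lte$
\begin{equation}\label{eq:Ga}
y=Ge\iff y=G_a(e-ay),\qquad G_a:=\frac1{H-a}.
\end{equation}
If $a\notin\cA$, then $G_a$ is bounded on $\re s\ge0$ and hence stable.

\subsection{The Criterion for Lur'e Systems}

A \emph{solution} of the Lur'e system is a triple $(u,e,y)$ in $\Lte$ with
\begin{equation}\label{eq:loop}
y=Ge,\qquad e=u-\phi y.
\end{equation}
The closed loop $T$ is the relation $u\mapsto y$. The system is \emph{well-posed} if each $u\in\Lte$ has exactly one solution, and $(e,y)$ depends continuously on $u$ in the seminorms $\norm{P_t\,\cdot\,}$.

\begin{theorem}[{\cite[Sec.~V-A]{KTD}}]\label{thm:ktd}
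Let $\Phi\subset\C$ be star-shaped about a real point $\kappa\in\Phi$, let $\Phi$ or $\SRG(G)^{-1}$ have the chord property, and let
\begin{equation}\label{eq:sep}
\dist(\SRG'(G)^{-1},-\Phi)\ge r>0.
\end{equation}
\begin{enumerate}
\item[a.] If $\SRG(\phi)\subset\Phi$ and $\Phi$ is bounded, then the system is well-posed, $T$ is causal and stable, and $\Gamma(T)\le1/r$.
\item[b.] If $\SG_0(\phi)\subset\Phi$ and $\phi(0)=0$, then $\gamma(T)\le1/r$.
\end{enumerate}
\end{theorem}

The statement in~\cite{KTD} takes $\Phi=\SRG(\phi)$ or $\Phi=\SG_0(\phi)$, and it assumes the causality of $T$.

\begin{remark}
Boundedness of $\Phi$ and $\phi(0)=0$ are tacit in~\cite{KTD} and explicit in~\cite{KTD2}. The homotopy theorem~\cite[Cor.~1]{CKFS} requires the first, and neither can be omitted. Without $\phi(0)=0$, a zero input can give a nonzero output. For boundedness, take $G=1/(s+1)$ and the relay with $\phi(x)=1$ for $x>1$ and $\phi(x)=0$ otherwise. Then $\SRG(\phi)=\{0\}\cup\C_{\mathrm{Re}>0}$ meets the other hypotheses with $r=1$. For $u\equiv3/2$ there is no solution, since $y$ reaches $1$ and can neither leave that value nor stay there.
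\end{remark}

\section{Chords and Finite Horizons}\label{sec:chords}

Separation alone does not give stability. If $G=1$ and $\phi$ is twice the unit delay, then $\SRG(\phi)$ lies on the circle $|z|=2$ and~\eqref{eq:sep} holds with $r=1$, yet $T=1/(1+2\exp(-s))$ is unstable. The SRG describes only signals that are already known to lie in $L_2$. The next two lemmas show what it says about an arbitrary trajectory on $[0,t]$.

\subsection{The Nonlinearity}

\begin{lemma}\label{lem:phi}
Let $y_1,y_2\in\Lte$, $y=P_t(y_1-y_2)\ne0$ and $f=P_t(\phi y_1-\phi y_2)$. Then $z(y,f)$ lies on the chord of a point of $\SRG(\phi)$, and of a point of $\SG_0(\phi)$ if $y_2=0$.
\end{lemma}

\begin{proof}
The point is $z(y,g)$ with $g=\phi P_ty_1-\phi P_ty_2$. By causality $f=P_tg$. Thus $\inner yf=\inner yg$, and $\norm{f-ay}\le\norm{g-ay}$ for every real $a$.
\end{proof}

\subsection{The Plant}

\begin{lemma}\label{lem:plant}
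Let $\tilde e\in\Lte$, $e=P_t\tilde e$ and $y=P_tG\tilde e\ne0$. Then the chord of $z(y,e)$ meets $\cA$.
\end{lemma}

\begin{proof}
Let $a=\re z(y,e)$. If $a\in\cA$ we are done, so assume $a\notin\cA$. Then $G_a$ is stable. Put
\[
v:=e-ay,\qquad x:=G_av\in L_2.
\]
By~\eqref{eq:Ga} and causality, $P_tx=y$. In words, $x$ is the output of the plant when its input is switched at time $t$ to $a$ times its output. Since $v$ vanishes after $t$, the choice of $a$ gives $\inner xv=\inner yv=0$. As $\norm x\ge\norm y$, the point
\[
w:=z(x,ax+v)=a+j\norm v/\norm x
\]
lies on the chord of $z(y,e)=a+j\norm v/\norm y$.

The Fourier transform of $ax+v$ is $H(j\omega)\hat x(\omega)$ almost everywhere. By Plancherel's theorem,
\begin{align*}
\Lambda(w)&=\frac{\big(\inner x{ax+v},\,\norm{ax+v}^2\big)}{\norm x^2}\\
&=\frac{\int_\R\Lambda(H(j\omega))\,|\hat x(\omega)|^2\,d\omega}{\int_\R|\hat x(\omega)|^2\,d\omega}.
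\end{align*}
This is an average of points of the convex set $\Lambda(\cG_H)$, so it lies in the closure of that set. Hence $w\in\cl\cG_H\subset\cA$.
\end{proof}

\section{Proof of the Criterion}\label{sec:proof}

\subsection{Main Result}

The following theorem involves no star-shape condition, and its first part assumes neither well-posedness nor a finite gain of $\phi$.

\begin{theorem}\label{thm:main}
Let $\cS\subset\C$ have the chord property, and let $\dist(\cA,\cS)\ge r>0$.
\begin{enumerate}
\item[a.] If $-\SRG(\phi)\subset\cS$, then any two solutions satisfy
\begin{equation}\label{eq:bound}
r\norm{P_t(y_1-y_2)}\le\norm{P_t(u_1-u_2)}\quad\text{for all }t.
\end{equation}
If $-\SG_0(\phi)\subset\cS$ and $\phi(0)=0$, then~\eqref{eq:bound} holds when the second solution is zero.
\item[b.] If $-\SRG(\phi)\subset\cS$ and $\cS$ is bounded and connected, then every $u\in\Lte$ has a solution.
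\end{enumerate}
\end{theorem}

\begin{proof}
a. Let $u,e,y$ be the differences of the two solutions, truncated at $t$. We may assume $y\ne0$. Put $f:=e-u=-P_t(\phi y_1-\phi y_2)$. Lemma~\ref{lem:phi}, applied to $-\phi$, gives $z(y,f)\in\cS$. By Lemma~\ref{lem:plant}, multiplying the imaginary part of $z(y,e)$ by some factor in $[-1,1]$ gives a point $w\in\cA$. The same factor takes $z(y,f)$ to a point $w'\in\cS$. By~\eqref{eq:lip},
\[
r\le|w-w'|\le|z(y,e)-z(y,f)|\le\norm u/\norm y.
\]

b. Choose a disk $D_\rho(c)\supset\cS$, with $c$ real, that omits $H(\infty)$. For strictly proper $G$, any disk containing $\cS$ will do. Otherwise $H(\infty)$ is a real point of $\cA$. The real parts of the points of $\cS$ form an interval contained in $\cS$, so $\cS$ lies in one of the half-planes $\pm(\re z-H(\infty))\ge r$. As $\cS$ is bounded, any $c$ far enough inside that half-plane will do.

Now $\Gamma(\phi+c)\le\rho$ by~\eqref{eq:shift}, and $\rho|G_c(\infty)|<1$. Fix $\sigma>0$ so large that $M:=\sup_{\re s\ge\sigma}|G_c(s)|$ satisfies $\rho M<1$, and set
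\[
\norm y_\sigma^2:=\int_0^\infty\!\mathrm e^{-2\sigma t}y(t)^2dt=2\sigma\!\int_0^\infty\!\mathrm e^{-2\sigma t}\norm{P_ty}^2dt.
\]
In this norm, $G_c$ has gain at most $M$ by the first expression and Plancherel's theorem, and $\phi+c$ is $\rho$-Lipschitz by the second expression and~\eqref{eq:trunc}. For $u\in L_2$, the map
\[
y\mapsto G_c(u-\phi y-cy)
\]
is therefore a contraction of the complete space $\{y\in\Lte\mid\norm y_\sigma<\infty\}$. By~\eqref{eq:Ga}, its fixed point solves~\eqref{eq:loop}. For $u\in\Lte$, the solutions for the inputs $P_nu$ and $P_mu$, $m\ge n$, agree on $[0,n]$ by~\eqref{eq:bound}. By causality they fit together to a solution for $u$.
\end{proof}

\subsection{Recovering the Criterion}

Theorem~\ref{thm:ktd} also lets the plant carry the chord property. This happens only for very special plants.

\begin{lemma}\label{lem:vertical}
If $G$ is not constant and $\cG_H$ has the chord property, then $\cA$ is a union of vertical lines.
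\end{lemma}

\begin{proof}
Let $\mathcal C=\cl\Nyq(H)$. A real point outside $\mathcal C$ is the center of an open disk that misses $\mathcal C$. The complement of this disk is h-convex, so the point is not in $\cG_H$. The chord property therefore forces $\re H(j\omega)\in\mathcal C\cap\R$ wherever $H(j\omega)$ is finite. The real and imaginary parts of $H(j\omega)$ are rational in $\omega$. So either the imaginary part vanishes identically, or $\mathcal C\cap\R$ is finite and the real part is constant. Thus $\mathcal C$ lies on a line $\ell$ that is $\R$ or vertical.

The set $H(\C_{\mathrm{Re}>0})$ is open and nonempty, and its boundary lies in $\mathcal C$. Hence it contains or misses each open side of $\ell$, and it contains at least one. If $\ell=\R$, symmetry gives $\cA=\C$. If $\ell$ is vertical, then $\cG_H\subset\ell$, and by~\eqref{eq:A} the set $\cA$ is $\C$ or a half-plane bounded by $\ell$.
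\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ktd}]
\emph{Suppose that $\Phi$ has the chord property or that $G$ is not constant.} Let $\cS$ be the union of the chords of the points of $-\Phi$. It is connected, and it is bounded if $\Phi$ is. Either $\cS=-\Phi$, or Lemma~\ref{lem:vertical} shows that $\dist(z,\cA)$ depends only on $\re z$. In both cases $\dist(\cA,\cS)\ge r$, so Theorem~\ref{thm:main} applies.

For part~a, it gives existence, and~\eqref{eq:bound} gives uniqueness, causality and continuity of $y$. These pass to $e=u-\phi y$ by~\eqref{eq:trunc}. Comparison with the solution $(\phi(0),0,0)$ shows that $T$ is stable. Letting $t\to\infty$ in~\eqref{eq:bound} gives the gain bounds of both parts.

\emph{It remains to treat a constant $H=h$.} The loop is then $(h+\phi)y=u$. By~\eqref{eq:sep} we have $h+\kappa\ne0$, so the numbers $\lambda=-\kappa+(h+\kappa)/\tau$ with $0<\tau\le1$ form a ray starting at $h$. For $p\in\Phi$, the star shape gives
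\[
|\lambda+p|=|h+\kappa+\tau(p-\kappa)|/\tau\ge r.
\]
By~\eqref{eq:shift}, it follows that
\begin{equation}\label{eq:ray}
\norm{(\lambda+\phi)y_1-(\lambda+\phi)y_2}\ge r\norm{y_1-y_2}
\end{equation}
on $L_2$, with $y_2=0$ in part~b. At $\lambda=h$ this is the gain bound.

For part~a we must also invert $h+\phi$, and here we argue as in~\cite{CKFS}. For $|\lambda|>\Gamma(\phi)$, iterating the contraction $y\mapsto(u-\phi y)/\lambda$ inverts $\lambda+\phi$ on $L_2$. If $\lambda$ is on the ray and $\lambda+\phi$ has an inverse $R$, then $\Gamma(R)\le1/r$ by~\eqref{eq:ray}. Iterating $y\mapsto R(u+(\lambda-\mu)y)$ then inverts $\mu+\phi$ whenever $|\mu-\lambda|<r$. Finitely many steps along the ray reach $h$. Each inverse is causal, being a limit of causal iterates started at $y=0$. The last one extends to the inverse of $h+\phi$ on $\Lte$ by $P_tTu:=P_tTP_tu$, and it is continuous by~\eqref{eq:trunc}.
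\end{proof}

\begin{remark}
Since $\phi$ is an operator throughout, Theorem~\ref{thm:ktd} includes the gain bounds of the generalized circle criterion in~\cite[Sec.~V-B]{KTD}.
\end{remark}

\begin{remark}
In the first case of the proof, we obtained more than part~b states: every solution with $u\in L_2$ has $y\in L_2$. For constant $G$ this is still true if $\phi$ is a static function, since~\eqref{eq:ray} applied to rectangular pulses gives $|hx+\phi(x)|\ge r|x|$. It is also true under the usual assumptions of non-incremental homotopy arguments, namely that $\gamma(\phi)<\infty$ and that $\lambda+\phi$ has a causal inverse on $\Lte$ all along the ray. One takes the same steps, with the estimate $r\norm{P_ty}\le\norm{P_tu}+|\lambda-\mu|\norm{P_ty}$ in place of the contraction.

With no further assumption it is false. Let $G=1$. If $y$ equals a constant $b\in(0,1]$ on a maximal interval $[0,\theta)$, $0<\theta\le\infty$, let $\phi y$ be $-b^2$ on $[0,\theta)$, $b^2\operatorname{sgn}y$ on $[\theta,2\theta)$ and zero afterwards, where $\operatorname{sgn}0:=1$. For all other $y$, let $\phi y=0$. This operator is causal. Signals $y\in L_2$ of the first kind satisfy $\inner y{-\phi y}\le b^3\theta\le\norm y\norm{\phi y}/\sqrt2$, and $\phi(\tau y)=\tau^2\phi y$ for $0<\tau\le1$. So $\SG_0(\phi)$ is star-shaped about $0$ and satisfies~\eqref{eq:sep} with $r=1/\sqrt2$. Yet $y\equiv1$ solves the loop with $u=0$.
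\end{remark}

\section{Example: A Set that Fits in No Critical Disk}\label{sec:example}

Take the unstable plant of~\cite[Sec.~VI]{KTD}, for which $H(s)=(s^2+8s-20)/30$, and let
\[
\cS=\bigcup_{3/2\le k\le9/2}D_{1/2}(-k).
\]
This set is bounded and connected and has the chord property. For each such $k$, we have $30(H+k)=s^2+8s+m$ with $m\ge25$. This polynomial has no zero in $\re s\ge0$. On the imaginary axis its squared modulus is $(m-\omega^2)^2+64\omega^2\ge625$, as one checks separately for $\omega^2\le10$ and $\omega^2\ge10$. By the maximum principle and h-convexity, $\cA$ misses the open disk of radius $5/6$ about $-k$. Hence $\dist(\cA,\cS)\ge1/3$.

By Theorem~\ref{thm:main}, every $\phi$ with $-\SRG(\phi)\subset\cS$ gives a well-posed loop with $\Gamma(T)\le3$. The identity $\phi y=y$ attains this bound at $\omega=0$. No single critical disk gives the result, because any disk centered on $\R$ that contains $\cS$ contains $D_2(-3)$, and with it the point $H(6j)=(-56+48j)/30$. Lemma~\ref{lem:plant} needs no such disk, since its center $a$ is chosen anew for each trajectory and horizon.

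\section{Conclusion and Outlook}\label{sec:conclusion}

For a causal nonlinearity, an SRG bound with the chord property also holds on every finite horizon. Together with one least-squares continuation of the plant, this proves the gain bound of~\cite{KTD} without the SRG calculus and, apart from the degenerate case of a constant plant, without a homotopy. It would be useful to know whether the controlled Lur'e interconnections of~\cite{KTD2} can be treated in the same way.

\end{document}
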